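# The learning operators needed for action formula synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The action formulae of French, Hales and Tay describe informative actions using tests, choice, sequential execution and one learning operator for each group of agents. We ask which groups are needed, and how deeply their operators must be nested, if every modal goal is to be achieved whenever some refinement achieves it. We answer this for $m\ge2$ agents in all three settings of the language, with tests and sequential execution unrestricted. In $\mathcal K$ and $\mathcal K45$ every singleton group is needed, and no bound on nesting is possible. In $\mathcal S5$ a family of groups suffices exactly when every agent belongs to some group and no two agents belong to the same groups. For every such family two levels of nesting suffice and one does not. Thus $\lceil\log_2(m+1)\rceil$ learning operators are necessary and sufficient in $\mathcal S5$. The construction also determines which sets of $\mathcal S5$ action types achieve all achievable modal goals.

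## 1 Introduction

An informative action changes what agents know about the facts and about one another. Action models [2] represent such a change as a single semantic object. The action formulae of French, Hales and Tay [4] build it from parts, the main one being an operator $L_B(\alpha,\beta)$ by which a group $B$ learns that $\alpha$ or $\beta$ has happened. Their principal application is synthesis: computing an action that brings about a given epistemic goal wherever this is possible.

The synthesised formulae of [4] address each agent individually, and their learning operators are nested more deeply as the goal grows. We ask whether either feature is necessary.

**Example 1.1.** Anne, Bob and Carol commonly know that none of them knows whether $p$, which is in fact true. An informant can address only two groups, $\{\text{Anne},\text{Carol}\}$ and $\{\text{Bob},\text{Carol}\}$. Can the informant arrange that Carol knows $p$ while Anne and Bob do not?

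Telling $p$ to either group is too much. The informant might instead share a key with one group and send an encrypted message to the other. But actions do not change facts, and there is no spare proposition to serve as a key. We will see that in $\mathcal S5$ the goal can nevertheless be achieved. The keys are made out of higher-order uncertainty, and are afterwards removed to any required depth.

Let there be $m\ge 2$ agents. Write $\mathcal F(\mathfrak B,d)$ for the action formulae whose learning operators use groups from $\mathfrak B$ and are nested at most $d$ deep. Call this fragment *adequate* if it admits synthesis for every goal of basic modal logic. We prove the following classification.

| Setting | $\mathcal F(\mathfrak B,d)$ is adequate if and only if | Fewest groups |
|---|---|---|
| $\mathcal K$, $\mathcal K45$ | $d=\infty$ and $\mathfrak B$ contains every singleton | $m$ |
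| $\mathcal S5$ | $d\ge2$ and the sets $\{B\in\mathfrak B\mid a\in B\}$, for agents $a$, are non-empty and pairwise distinct | $\lceil\log_2(m+1)\rceil$ |

Sufficiency in the first row is the synthesis result of [4]. Everything else is proved here, the main part being sufficiency in the second row. Goals do not contain common knowledge, and we bound neither the modal depth of tests nor the length of sequential executions.

We recall the necessary notions in Sections 2–4, prove the necessary conditions in Section 5, and give the synthesis construction and its consequences in Section 6.

## 2 Technical Preliminaries

Fix a non-empty set of atoms and a finite set $A$ of $m\ge2$ agents. *Formulae* are built from atoms using $\neg$, $\wedge$ and $\Box_a$, with the usual abbreviations. We write $E\psi$ for $\bigwedge_{a\in A}\Box_a\psi$.

A *cyclic sequence* $c_1,c_2,\dots$ lists the agents in its first $m$ places and satisfies $c_{j+m}=c_j$. Any word of $\ell$ agents is a subsequence of any $m\ell$ consecutive terms, read in either direction.

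The classes $\mathcal K$, $\mathcal K45$ and $\mathcal S5$ consist of the Kripke models with, respectively, arbitrary relations, transitive Euclidean relations and equivalence relations. In $\mathcal S5$ we write $\sim_a$ for the relation of $a$ and $[w]_a$ for its classes.

**Definition 2.1 (Action model).** An *action model* $\mathsf X$ is a finite set of points with a relation for each agent, a precondition $\mathsf{pre}(\mathsf e)$ for each point, and a set of designated points. The model $M\otimes\mathsf X$ has as states the pairs $(w,\mathsf e)$ with $M_w\models\mathsf{pre}(\mathsf e)$. Pairs are related componentwise and take the valuation of $w$. We call $(w,\mathsf e)$ a *copy* of $w$.

The formula $[\mathsf X]\phi$ holds at $w$ if $\phi$ holds at every copy $(w,\mathsf e)$ with $\mathsf e$ designated, and $\langle\mathsf X\rangle$ is the dual. These operators can be eliminated effectively [2], so we may use them in preconditions.

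**Definition 2.2 (Refinement).** $N_u$ is a *refinement* of $M_s$ if some relation containing $(u,s)$ has the following property: whenever it relates $v$ to $w$, the two agree on atoms, and each $a$-successor of $v$ is related to an $a$-successor of $w$. We write $M_s\models\exists\phi$ if some refinement of $M_s$ in the class under consideration satisfies $\phi$.

Executing an action model yields a refinement. We say that $\mathsf X$ *preserves* $\psi$ if, in every model of the class, all copies of a state satisfying $\psi$ satisfy $\psi$. The next lemma is immediate.

**Lemma 2.3.** The formulae preserved by $\mathsf X$ include the literals and are closed under $\wedge$, $\vee$ and $\Box_a$. If $\mathsf X$ is reflexive and preserves $\psi$, and $\mathsf{pre}(\mathsf e)=\top$, then $\Diamond_{x_1}\cdots\Diamond_{x_k}\psi$ passes from $w$ to $(w,\mathsf e)$.

In particular every action model preserves the *universal* formulae, those built from literals using $\wedge$, $\vee$ and $\Box_a$.

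## 3 Syntax

**Definition 3.1 (Action formulae [4]).** Action formulae are given by
$$\alpha::=\ ?\phi\mid\alpha\sqcup\alpha\mid\alpha;\alpha\mid L_B(\alpha,\alpha),$$
where $\phi$ is a formula and $\emptyset\ne B\subseteq A$. We abbreviate $L_B(\alpha,\alpha)$ to $L_B\alpha$.

**Definition 3.2 (Fragments).** Tests have *depth* $0$. The depth of $\alpha\sqcup\beta$ and of $\alpha;\beta$ is the larger of the depths of $\alpha$ and $\beta$, and the depth of $L_B(\alpha,\beta)$ is one more than this. For a family $\mathfrak B$ of non-empty groups and $d\in\mathbb N\cup\{\infty\}$, the fragment $\mathcal F(\mathfrak B,d)$ consists of the action formulae of depth at most $d$ that use $L_B$ only for $B\in\mathfrak B$.

The family $\mathfrak B$ is *identifying* if the sets $\{B\in\mathfrak B\mid a\in B\}$, for $a\in A$, are non-empty and pairwise distinct.

## 4 Semantics

We recall from [4] the action model $\tau(\alpha)$ assigned to $\alpha$ in each setting. Its execution keeps us within the relevant class. We write $[\alpha]$ for $[\tau(\alpha)]$.

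In every setting, $\tau(\alpha\sqcup\beta)$ is the disjoint union of $\tau(\alpha)$ and $\tau(\beta)$. The model $\tau(\alpha;\beta)$ is their product, in which $(\mathsf e,\mathsf f)$ has the precondition that $\mathsf e$ is executable and makes $\mathsf{pre}(\mathsf f)$ true. So an execution of an action formula amounts to a finite sequence of *steps*, each executing a test or a subformula $L_B(\alpha,\beta)$.

### 4.1 $\mathcal K$

The model $\tau(?\phi)$ has a designated point with precondition $\phi$ and a point $\mathsf{skip}$ with precondition $\top$. For every agent, $\mathsf{skip}$ is the only successor of both points.

The model $\tau(L_B(\alpha,\beta))$ adds to $\tau(\alpha\sqcup\beta)$ such a point $\mathsf{skip}$ and a root with precondition $\top$. Only the root is designated. For $a\in B$, its $a$-successors are the designated points of $\tau(\alpha\sqcup\beta)$. For $a\notin B$, its only $a$-successor is $\mathsf{skip}$.

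### 4.2 $\mathcal K45$

Tests are as in $\mathcal K$. For learning we additionally give each designated point $\mathsf t$ of $\tau(\alpha\sqcup\beta)$ a *proxy* $\bar{\mathsf t}$ with the same precondition. For $a\in B$, the $a$-successors of the root and of each proxy are all the proxies. For $a\notin B$, the root leads to $\mathsf{skip}$, and $\bar{\mathsf t}$ has the $a$-successors of $\mathsf t$.

### 4.3 $\mathcal S5$

The model $\tau(?\phi)$ has a designated point with precondition $\phi$ and a point with precondition $\top$, which no agent distinguishes. A successful test leaves the model unchanged up to bisimilarity.

The model $\tau(L_B(\alpha,\beta))$ adds only the proxies to $\tau(\alpha\sqcup\beta)$. For $a\in B$ the proxies form a new $a$-class. For $a\notin B$, the proxy $\bar{\mathsf t}$ joins the $a$-class of $\mathsf t$. The designated points are the proxies that come from $\alpha$.

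### 4.4 Adequacy

**Definition 4.1.** An action formula $\alpha$ *synthesises* $\phi$ in a class if $[\alpha]\phi$ and $\exists\phi\to\langle\alpha\rangle\phi$ are valid in that class. A fragment is *adequate* if every formula is synthesised by one of its members.

## 5 Necessary conditions

Let $I$ be the two-state model in which all relations are universal, $p$ holds only at the state $s$, and all other atoms are false. Put
$$\gamma_a=\Box_ap\wedge\bigwedge_{b\ne a}\Diamond_b\neg p.$$
Replacing the relation of $a$ in $I$ by the identity gives an $\mathcal S5$ refinement of $I_s$ that satisfies $\gamma_a$.

### 5.1 $\mathcal K$

**Proposition 5.1.** If $\mathcal F(\mathfrak B,d)$ is adequate in $\mathcal K$, then $d=\infty$ and $\mathfrak B$ contains every singleton.

*Proof.* Call a point *uniform* if all agents have the same successors at it. We claim that if $\alpha$ has depth at most $d<\infty$, then every path from a designated point of $\tau(\alpha)$ that is labelled by more than $dm$ consecutive terms of a cyclic sequence ends at a uniform point.

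We use induction on $\alpha$. For a test the path ends at $\mathsf{skip}$. The claim passes to disjoint unions, and to products componentwise. For $L_B(\alpha,\beta)$, the first edge leads either to $\mathsf{skip}$ or to a designated point of $\tau(\alpha\sqcup\beta)$. In the latter case more than $(d-1)m$ edges remain, and the induction hypothesis applies.

In $I\otimes\tau(\alpha)$, all agents have the same successors at a state over a uniform point, so $\gamma_a$ fails there. Hence no formula of depth at most $d$ achieves $\Diamond_{c_1}\cdots\Diamond_{c_{dm+1}}\gamma_a$ from $I_s$. The reflexive refinement above satisfies this goal. So $d=\infty$.

Now fix $a$. Take a state whose successors, for every agent, are a $p$-state $u$ and a $\neg p$-state $u'$, neither of which has successors. This state satisfies $\exists\gamma_a$. In a sequence of steps achieving $\gamma_a$, consider the step at which $\Diamond_a\neg p$ becomes false.

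This step is $L_B(\alpha,\beta)$ with $a\in B$, since any other step has $\mathsf{skip}$ as the $a$-successor of its designated point. All $\neg p$-successors of the current state are bisimilar to $u'$, so no designated point of $\tau(\alpha\sqcup\beta)$ is executable at any of them. After the step $\Box_bp$ therefore holds for every $b\in B$, and it is preserved from then on. As $\gamma_a$ is achieved, $B=\{a\}$. ∎

### 5.2 $\mathcal K45$

**Proposition 5.2.** If $\mathcal F(\mathfrak B,d)$ is adequate in $\mathcal K45$, then $d=\infty$ and $\mathfrak B$ contains every singleton.

*Proof.* The claim about paths holds here too, and only the learning case changes. If $B=A$, the path stays among the proxies, which are uniform. Otherwise the first label outside $B$ occurs among the first $m$ edges. That edge leads either from the root to $\mathsf{skip}$, or from a proxy $\bar{\mathsf t}$ to a successor of $\mathsf t$. In the latter case the path continues as a path from $\mathsf t$ in $\tau(\alpha\sqcup\beta)$ with more than $(d-1)m$ edges. So $d=\infty$ as before.

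Fix $a$ and take states $w_0,u,u'$, with $p$ true only at $u$. Each state has the $a$-successors $u$ and $u'$. For $b\ne a$, the only $b$-edge is a loop at $w_0$. Let $\eta=\Diamond_ap\wedge\Diamond_a\neg p$, and consider the goal
$$\neg\eta\wedge\bigwedge_{b\ne a}\Diamond_b\eta.$$
A refinement satisfying it is obtained by adding a duplicate of $w_0$ that has no $a$-successors and has the $b$-successor $w_0$ for each $b\neq a$.

After any sequence of steps, if a state satisfies $\eta$, then each of its $a$-successors is bisimilar to $u$ or to $u'$. Indeed these successors are iterated copies of $u$ and $u'$, and they form an $a$-cluster containing both kinds.

In a sequence achieving the goal from $w_0$, consider the step at which $\eta$ becomes false. As before, it is a learning step $L_B$ with $a\in B$. For one of $u,u'$, the precondition of every proxy is false there.

Let $b\in B$. A $b$-successor of the new current state has the form $(v,\bar{\mathsf t})$, and all its $a$-successors lie over proxies. If $v$ satisfies $\eta$, these successors omit one of the two values of $p$. If $v$ does not satisfy $\eta$, neither does its copy. So the universal formula $\Box_b\neg\eta$ holds from this step on. Hence $B=\{a\}$. ∎

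### 5.3 $\mathcal S5$

**Proposition 5.3.** If $\mathcal F(\mathfrak B,d)$ is adequate in $\mathcal S5$, then $\mathfrak B$ is identifying and $d\ge2$.

*Proof.* Suppose that $a$ belongs to no group used in $\alpha$. By induction on $\alpha$, every $a$-class of $\tau(\alpha)$ contains a point with a valid precondition. So $\Diamond_a\neg p$ remains true when $\alpha$ is executed on $I_s$, and $\gamma_a$ is not achieved.

Suppose that distinct agents $a,b$ belong to the same groups. By induction, $\sim_a$ and $\sim_b$ coincide in $\tau(\alpha)$, and therefore in $I\otimes\tau(\alpha)$. Again $\gamma_a$ is not achieved. So $\mathfrak B$ is identifying.

For the depth, take $a\ne b$ and the goal
$$\delta=\Diamond_b\Box_ap\wedge\bigwedge_{x\in A}\Diamond_x\neg p.$$
A refinement of $I_s$ satisfying $\delta$ is obtained by adding a $p$-state that every agent except $a$ confuses with the old states.

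Execute on $I_s$ a step $L_B(\alpha,\beta)$ with $\alpha,\beta$ of depth $0$. By the first paragraph, every class of its action model contains a point with a valid precondition, except possibly the class of proxies shared by the agents in $B$. So every class of the result contains both a $p$-state and a $\neg p$-state, except possibly the class over the proxies, which contains the current state.

If that class also contains a $\neg p$-state, the result is bisimilar to $I_s$. Otherwise $\Box_xp$ holds for $x\in B$, and is preserved from then on. Tests change nothing up to bisimilarity, and $I_s\not\models\delta$. So no formula of depth at most $1$ achieves $\delta$ from $I_s$. ∎

## 6 Synthesis

### 6.1 $\mathcal K$ and $\mathcal K45$

In each of these classes, [4, §§7.1–7.2] constructs for every formula $\phi$ an action formula that synthesises it and uses only singleton groups. Its tests have the form $?\exists\psi$, and $\exists\psi$ is equivalent to a modal formula [4, §2]. Together with Section 5 this gives the following.

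**Corollary 6.1.** In $\mathcal K$ and in $\mathcal K45$, the fragment $\mathcal F(\mathfrak B,d)$ is adequate if and only if $d=\infty$ and $\mathfrak B$ contains every singleton.

### 6.2 $\mathcal S5$

From now on all models and action models are $\mathcal S5$. We begin by isolating the two kinds of action that the construction uses.

**Definition 6.2 (Repertoire).** A *$\theta$-action* is an action model with one designated point, in which every precondition is $\theta$ or $\top$. A point $\mathsf e$ *teaches* $x$ if all points of $[\mathsf e]_x$ have precondition $\theta$. A *repertoire* provides two $\theta$-actions for every formula $\theta$ and all distinct agents $x,y$:

- $\mathsf D_{x,y}(\theta)$, whose designated point $\mathsf e$ teaches $x$, and which has a point $\mathsf e'\sim_y\mathsf e$ with precondition $\top$;
- $\mathsf H_{x,y}(\theta)$, whose designated point $\mathsf e_0$ has precondition $\top$, and which has points $\mathsf e_0\sim_x\mathsf e_1\sim_y\mathsf e_2$ such that $\mathsf e_2$ teaches $x$.

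**Lemma 6.3.** If $\mathfrak B$ is identifying, then $\mathcal F(\mathfrak B,2)$ provides a repertoire.

*Proof.* Choose $B\in\mathfrak B$ containing exactly one of $x,y$, and $C\in\mathfrak B$ containing $x$. The designated point $\mathsf t$ of $\tau(L_C?\theta)$ teaches $x$.

Suppose that $x\in B$. For $\mathsf D_{x,y}(\theta)$ take $L_B?\theta$. Its designated point teaches $x$ and lies in the $y$-class of a test, which includes a point with precondition $\top$. For $\mathsf H_{x,y}(\theta)$ take $L_B(?\top,L_C?\theta)$, with $\mathsf e_1=\bar{\mathsf t}$ and $\mathsf e_2=\mathsf t$. Since $x\in B$, the $x$-class of $\mathsf t$ is unchanged.

Suppose that $y\in B$. For $\mathsf D_{x,y}(\theta)$ take $L_B(L_C?\theta,?\top)$, with $\mathsf e=\bar{\mathsf t}$ and with the other proxy as $\mathsf e'$. For $\mathsf H_{x,y}(\theta)$ take $L_B(?\top,L_C?\theta)$, with $\mathsf e_1=\mathsf e_0$ and $\mathsf e_2=\bar{\mathsf t}$. In both models $\bar{\mathsf t}$ joins the $x$-class of $\mathsf t$, and so teaches $x$. ∎

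Fix a repertoire and a goal $\phi$. Let $n$ be the modal depth of $\phi$ and $P$ its set of atoms.

**Definition 6.4 (Trees and maps).** A *tree* is a finite rooted tree whose edges carry agents and whose nodes $t$ carry valuations of $P$, written as conjunctions of literals $\mathit{val}(t)$. It is an $\mathcal S5$ model, in which $t\sim_at'$ when every edge between $t$ and $t'$ carries $a$.

A *map* from a tree to a model or action model is a function sending the ends of each $a$-edge to $a$-related elements. A *labelling* $\lambda$ assigns a formula to each node. A *$\lambda$-map* is a map $g$ with $g(t)\models\lambda(t)$ for every $t$.

There is a formula $\sigma^\lambda_t$ that holds at $w$ exactly when some $\lambda$-map sends $t$ to $w$. To obtain it, root the tree at $t$. Then, working from the leaves, assign to each node $u$ the conjunction of $\lambda(u)$ and, for each child along an $a$-edge, $\Diamond_a$ applied to that child's formula. Put $\sigma^\lambda=\bigvee_t\sigma^\lambda_t$.

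We will repeatedly use the following observation.

> $(*)$ If $g$ is a $\lambda$-map into $N$, and $\mathsf e$ is any point of a $\sigma^\lambda$-action $\mathsf X$, then $u\mapsto(g(u),\mathsf e)$ is a map into $N\otimes\mathsf X$.

**Lemma 6.5.** One can compute a finite set of trees, each satisfying $\phi$ at its root, such that whenever $M_s\models\exists\phi$, one of them has a $\mathit{val}$-map into $M$ sending the root to $s$.

*Proof.* Take all trees of height at most $n$ and branching at most $|\phi|$ that satisfy $\phi$ at the root.

Let $N_u\models\phi$ be a refinement of $M_s$. We build a tree and a $\mathit{val}$-map $g$ into $N$, starting from a root sent to $u$. Let $t$ be a node at distance less than $n$ from the root. For each subformula $\Box_a\psi$ of $\phi$ that fails at $g(t)$, unless $t$ is entered by an $a$-edge, give $t$ an $a$-child sent to a state refuting $\psi$ in $[g(t)]_a$.

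By induction on subformulae $\psi$, the node $t$ and the state $g(t)$ agree on $\psi$ whenever the distance of $t$ from the root plus the modal depth of $\psi$ is at most $n$. In the case of $\Box_a$, the $a$-class of $t$ consists of one node not entered by an $a$-edge and its $a$-children, and these children include the required witnesses.

So the root satisfies $\phi$. Following the refinement relation down the edges turns $g$ into a $\mathit{val}$-map into $M$. ∎

During the construction we keep a current model $N$ and a map $f$ from a tree into $N$ that sends the root to the current state. Let $h$ be a map from the same tree into $\mathsf X$ that sends the root to the designated point, with $f(t)\models\mathsf{pre}(h(t))$ for all $t$. To *execute $\mathsf X$ along $h$* is to replace $N$ by $N\otimes\mathsf X$ and $f$ by $t\mapsto(f(t),h(t))$.

Call an action *$\lambda$-supported* if it is a $\sigma^{\lambda'}$-action for a labelling $\lambda'$ of the same tree such that each $\lambda'(t)$ implies $\lambda(t)$. The next lemma stands in for a public announcement, which the fragment need not contain.

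**Lemma 6.6.** Suppose that $f$ is a $\lambda$-map, and that every $\lambda$-supported action preserves every $\lambda(t)$. There is a sequence of actions from the repertoire, depending only on the tree, $\lambda$ and $n$, after which $f$ is still a $\lambda$-map and $E^n\sigma^\lambda$ holds throughout its image.

*Proof.* First, every $\lambda$-supported action preserves $\sigma^\lambda$. Let $(w,\mathsf e)$ be a copy of a state satisfying $\sigma^\lambda$. Choose a $\lambda$-map $g$ through $w$, taking it to be a $\lambda'$-map if $\mathsf{pre}(\mathsf e)=\sigma^{\lambda'}$. Then $u\mapsto(g(u),\mathsf e)$ is a $\lambda$-map through $(w,\mathsf e)$.

Take a cyclic sequence, and put $\psi_0=\sigma^\lambda$ and $\psi_j=\Box_{c_j}\psi_{j-1}$. By Lemma 2.3, $\lambda$-supported actions preserve these formulae too. The formula $\psi_0$ holds on the image of $f$.

Suppose that $\psi_{j-1}$ holds on the image, and put $\lambda'(t)=\lambda(t)\wedge\psi_{j-1}$. Execute $\mathsf D_{c_j,c_{j+1}}(\sigma^{\lambda'})$ along the constant map to its designated point. Every $c_j$-neighbour of a new state $f(t)$ is a copy of a state satisfying $\psi_{j-1}$. So $\psi_j$ now holds on the image.

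By reflexivity, $\psi_{mn}$ implies $E^n\sigma^\lambda$. ∎

**Proposition 6.7.** Let $T$ be a tree whose root $r$ satisfies $\phi$. There is a finite sequence of actions from the repertoire that is executable, and makes $\phi$ true, at every $M_s$ admitting a $\mathit{val}$-map $f:T\to M$ with $f(r)=s$. The indices and formulae of these actions are computable from $T$ and $\phi$.

*Proof.* If all nodes of $T$ have the same valuation $v$, apply Lemma 6.6 with $\lambda=\mathit{val}$. The result satisfies $E^nv$, so it agrees with $T_r$ on $\phi$.

Otherwise some edge joins a node $t^-$, at which an atom $p\in P$ is false, to a node $t^+$ at which it is true. Choose a cyclic sequence whose first term $c_1$ is the agent on this edge, and put
$$z_1=p,\qquad z_{j+1}=\Box_{c_j}z_j.$$
Then $z_{j+1}$ implies $z_j$. Moreover $z_j$ fails at any state from which a $\neg p$-state can be reached in $\ell$ steps, where $m\ell<j$.

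The idea is to attach long paths to $T$, each ending at a state where some $z_j$ holds. Whether an agent considers such a path possible will serve as a key. The keys identify the classes of $T$, which lets us carve out $T$ using information given to all agents. Finally we discard the paths.

**The extended tree.** A *task* is a triple $(a,\varepsilon,t)$, where $a$ is an agent, $\varepsilon$ is an edge of $T$ carrying an agent other than $a$, and $t$ is a node of $T$ below $\varepsilon$. List the tasks as $(a_i,\varepsilon_i,t_i)$ for $1\le i\le q$. Let $y_i$ be the agent on $\varepsilon_i$, and let $V_i$ be the set of nodes of $T$ that are not below $\varepsilon_i$. Put
$$R=3m|T|,\qquad \zeta_i=z_{R+i}.$$

Form $T^+$ by hanging from each $t_i$ a path of new nodes, called *tail $i$*. It consists of a *stem* followed by a *head*.

The stem duplicates a walk in $T$ that starts at $t_i$. The walk may include stationary steps, which can carry any agent. The head has $R+i$ nodes with the valuation of $t^+$, the $l$-th of which is entered by a $c_l$-edge. Let $W_i$ be the word of agents along the whole tail. We require that:

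1. $W_i$ begins with $a_i$, and consecutive letters of $W_i$ differ;
2. the stem reaches a duplicate of $t^-$ within $2|T|$ steps, and afterwards consists of duplicates of $t^-$;
3. for each $i'<i$, the word $y_{i'}W_{i'}$ is a subsequence of the word along the stem of tail $i$.

To meet these requirements, construct the tails in order. Begin with a stationary $a_i$-step and follow the path in $T$ to $t^-$, separating equal consecutive letters by stationary steps. Then remain at $t^-$, cycling through the agents for as long as (3) requires, and stop at a letter other than $c_1$.

The *level* of the $l$-th node of a head is $l$. All other nodes have level $0$. Define the labelling
$$\kappa(t)=\mathit{val}(t)\ \wedge\bigwedge_{i:\ \mathrm{level}(t)\ge R+i}\zeta_i\ \wedge\bigwedge_{i:\ \mathrm{level}(t)<R+i}\neg\zeta_i.$$
A subtree of $T^+$ is *initial* if it contains $T$ and is closed under ancestors.

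*Claim 1. If $g$ is a $\mathit{val}$-map on an initial subtree, and $t$ is a node of that subtree with level less than $R+i$, then $g(t)\models\neg\zeta_i$.*

If $t$ has level $l>0$, walking back along its head reaches a $\neg p$-node by edges carrying $c_l,\dots,c_1$. This refutes $z_{l+1}$, and hence $\zeta_i$. If $t$ has level $0$, then by (2) the subtree has a $\neg p$-node within $3|T|$ steps of $t$, and $3m|T|<R+i$. This proves the claim.

Call a formula *safe* if it is built from literals and the formulae $\zeta_i,\neg\zeta_i$ using $\wedge$, $\vee$ and $\Box_a$. Call an action *grounded* if it is a $\sigma^\lambda$-action, where $\lambda$ labels an initial subtree and each $\lambda(t)$ implies $\kappa(t)$.

*Claim 2. Grounded actions preserve safe formulae.*

Each $\zeta_i$ is universal, so by Lemma 2.3 it suffices to consider $\neg\zeta_i$. Let $w\models\neg\zeta_i$, and let $(w,\mathsf e)$ be a copy of $w$. If $\mathsf{pre}(\mathsf e)=\top$, use the second part of Lemma 2.3. Otherwise $w=g(t)$ for some $\lambda$-map $g$. Since $w\models\kappa(t)$, the level of $t$ is less than $R+i$. Now apply Claim 1 to the map given by $(*)$. This proves the claim.

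**Stage 1: creating the heads.** Hang a single path $v_1,\dots,v_{R+q}$ from $t^-$, with $v_l$ entered by a $c_l$-edge and carrying the valuation of $t^+$. Extend $f$ by putting $f(v_l)=f(t^+)$.

For $j=1,\dots,R+q-1$ in turn, execute $\mathsf H_{c_j,c_{j+1}}(z_j)$ along the map that sends

- $v_j$ to $\mathsf e_1$,
- each $v_l$ with $l>j$ to $\mathsf e_2$, and
- every other node to $\mathsf e_0$.

Before the $j$-th action we have $f(v_l)\models z_{\min(l,j)}$ for all $l$. This holds for $j=1$. If it holds for $j$, the required preconditions are true. The action preserves the universal formulae $z_l$, and it makes $z_{j+1}$ true at $f(v_l)$ for $l>j$, because $\mathsf e_2$ teaches $c_j$. So at the end $f(v_l)\models z_l$ for all $l$.

Now define $f$ on $T^+$. Send each stem node to the image of the node that it duplicates, and send the $l$-th node of each head to $f(v_l)$. This is a $\kappa$-map: the positive conjuncts have just been established, and the negative ones follow from Claim 1.

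All the remaining actions will be grounded. By Claim 2, a safe formula that holds at some $f(t)$ will continue to hold there.

**Stage 2: distributing the keys.** We treat the tasks one at a time. For task $i$, write $W_i=x_1\cdots x_k$ and put $x_0=y_i$. Consecutive letters of $x_0x_1\cdots x_k$ differ. Define the safe formulae
$$\chi_k=\neg\zeta_i,\qquad\chi_{l-1}=\Box_{x_l}\chi_l\quad(1\le l\le k).$$

Using (3), fix in the stem of each later tail a subsequence of edges spelling $x_0\cdots x_k$. For $0\le l\le k$, let $C_l$ consist of the edges chosen for position $l$, together with the $l$-th edge of tail $i$ if $l\ge1$, or with $\varepsilon_i$ if $l=0$. Every edge of $C_l$ carries $x_l$.

Let $U_l$ be the set of nodes whose path from the root avoids $C_l$. Each edge of $C_{l+1}$ lies below an edge of $C_l$, so
$$r\in U_0\subseteq U_1\subseteq\dots\subseteq U_k.$$
The subtree $U_l$ is initial for $l\ge1$, and $U_0\cap T=V_i$.

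The set $U_k$ omits the last node of tail $i$ and the heads of all later tails. Its nodes therefore have level less than $R+i$, and $\chi_k$ holds on $f(U_k)$.

Suppose that $\chi_l$ holds on $f(U_l)$, where $l\ge1$. Label $U_l$ by $\lambda(t)=\kappa(t)\wedge\chi_l$, so that $f$ restricts to a $\lambda$-map. Execute the grounded action $\mathsf D_{x_l,x_{l-1}}(\sigma^\lambda)$, sending $U_{l-1}$ to $\mathsf e$ and the rest of $T^+$ to $\mathsf e'$. This assignment is a map, because every edge leaving $U_{l-1}$ carries $x_{l-1}$. The preconditions hold because $U_{l-1}\subseteq U_l$.

For $t\in U_{l-1}$, every $x_l$-neighbour of the new state $f(t)$ is a copy of a state satisfying the safe formula $\chi_l$. So $\chi_{l-1}$ now holds on $f(U_{l-1})$.

Continue down to $\chi_0$, and write $\rho_i$ for $\chi_1$. We have then obtained $\rho_i$ on $f(T)$ and $\Box_{a_i}\rho_i$ on $f(V_i)$.

On the other hand, the last node of tail $i$ has level $R+i$. By reflexivity, every $\kappa$-map $g$ on $T^+$ therefore satisfies
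$$g(u)\models\neg\rho_i\ \text{ for all $u$ on tail $i$},\qquad g(t_i)\models\neg\Box_{a_i}\rho_i.\tag{$\dagger$}$$

**Stage 3: carving out $T$.** Put $\rho=\bigwedge_i\rho_i$. Label the tail nodes by $\mu(t)=\kappa(t)$, and the nodes of $T$ by
$$\mu(t)=\kappa(t)\wedge\rho\wedge\bigwedge_{i:\ t\in V_i}\Box_{a_i}\rho_i.$$
After Stage 2, $f$ is a $\mu$-map. The labels are safe and $\mu$-supported actions are grounded. So Lemma 6.6 makes $E^n\sigma^\mu$ true on the image of $f$.

Write $\psi^\rho$ for the relativisation of $\psi$ to $\rho$, which commutes with the Boolean connectives, fixes atoms, and satisfies $(\Box_a\psi)^\rho=\Box_a(\rho\to\psi^\rho)$.

*Claim 3. Let $t\in T$ and $w\models\sigma^\mu_t\wedge E^j\sigma^\mu$. For every $\psi$ over $P$ of modal depth at most $j$, we have $w\models\psi^\rho$ if and only if $T_t\models\psi$.*

The state $w$ satisfies $\rho$ and $\mathit{val}(t)$. By induction on $j$, it suffices to match the $a$-neighbours of $t$ in $T$ with the $a$-neighbours of $w$ satisfying $\rho$, when $j>0$. All $a$-neighbours of $w$ satisfy $E^{j-1}\sigma^\mu$.

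If $t'\sim_at$ in $T$, a $\mu$-map sending $t$ to $w$ sends $t'$ to an $a$-neighbour of $w$ satisfying $\sigma^\mu_{t'}$, and hence $\rho$.

Conversely, let $w'\sim_aw$ satisfy $\rho$. Then $w'\models\sigma^\mu_{t'}$ for some $t'\in T^+$, and $t'\in T$ by $(\dagger)$. Suppose that $t'\not\sim_at$. Some edge $\varepsilon$ between $t$ and $t'$ then carries an agent other than $a$. Exactly one of the two nodes lies below $\varepsilon$. That node is $t_i$ for a task with $a_i=a$ and $\varepsilon_i=\varepsilon$, and the other node lies in $V_i$.

By $(\dagger)$ and the definition of $\mu$, the formula $\Box_a\rho_i$ is true at one of $w,w'$ and false at the other. This contradicts $w\sim_aw'$. So $t'\sim_at$, and the claim follows.

**Stage 4: discarding the tails.** Restrict $f$ to $T$. Let $\nu(t)$ be the conjunction of $\kappa(t)$, $\rho$, and, for each subformula $\psi$ of $\phi$, the formula $\psi^\rho$ if $T_t\models\psi$ and $\neg\psi^\rho$ otherwise. By Claim 3, $f$ is a $\nu$-map.

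We check the hypothesis of Lemma 6.6. Consider a $\nu$-supported action, with preconditions $\sigma^{\nu'}$ and $\top$. It is grounded, so it preserves $\kappa(t)$ and $\rho$.

It also preserves $\neg\rho$. A state refuting $\rho$ is paired only with points having precondition $\top$. Moreover $\neg\rho$ is a disjunction of formulae $\Diamond_{x_2}\cdots\Diamond_{x_k}\zeta_i$, so Lemma 2.3 applies.

We now show, by induction on subformulae $\psi$ of $\phi$, that a state $w\models\rho$ and any copy $(w,\mathsf e)$ agree on $\psi^\rho$. Only the case $\Box_a\psi$ needs argument.

- If $w\models(\Box_a\psi)^\rho$, then so does its copy, by the induction hypothesis and the preservation of $\neg\rho$.
- If $w\not\models(\Box_a\psi)^\rho$ and $\mathsf{pre}(\mathsf e)=\top$, take a witness $w'\sim_a w$ satisfying $\rho\wedge\neg\psi^\rho$. Then $(w',\mathsf e)$ is a witness for $(w,\mathsf e)$.
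- If $w\not\models(\Box_a\psi)^\rho$ and $\mathsf{pre}(\mathsf e)=\sigma^{\nu'}$, write $w=g(t)$ for a $\nu'$-map $g$. Since $w\models\nu(t)$, some $t'\sim_at$ refutes $\psi$ in $T$. Then $g(t')\models\rho\wedge\neg\psi^\rho$. By $(*)$ and the induction hypothesis, $(g(t'),\mathsf e)$ is a witness for $(w,\mathsf e)$.

So every $\nu(t)$ is preserved, and Lemma 6.6 applies. Afterwards the current state $f(r)$ satisfies $\phi^\rho$ and $E^n\rho$, and therefore satisfies $\phi$.

Every action used was defined from $T$ and $\phi$ alone, independently of $M$. ∎

**Proposition 6.8.** In $\mathcal S5$, the fragment $\mathcal F(\mathfrak B,d)$ is adequate if and only if $\mathfrak B$ is identifying and $d\ge2$. In that case a member of $\mathcal F(\mathfrak B,2)$ synthesising $\phi$ can be computed from $\phi$.

*Proof.* Necessity is Proposition 5.3. For sufficiency, use the repertoire of Lemma 6.3. For each tree $T$ of Lemma 6.5, let $\alpha_T\in\mathcal F(\mathfrak B,2)$ be the sequential execution of the actions given by Proposition 6.7. Put
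$$\alpha=\Big(\bigsqcup_T\alpha_T\Big);\,?\phi,$$
reading an empty sequence as $?\top$ and an empty choice as $?\bot$. The final test makes $[\alpha]\phi$ valid. Lemma 6.5 and Proposition 6.7 make $\exists\phi\to\langle\alpha\rangle\phi$ valid. ∎

The two groups of Example 1.1 form an identifying family, so the informant succeeds with a formula of depth two.

### 6.3 Consequences

**Corollary 6.9.** The least number of groups in an adequate fragment is $m$ in $\mathcal K$ and $\mathcal K45$, and is $\lceil\log_2(m+1)\rceil$ in $\mathcal S5$.

*Proof.* The first statement is Corollary 6.1. For the second, $k$ groups allow at most $2^k-1$ non-empty membership patterns. Assigning the agents the binary expansions of $1,\dots,m$ attains the bound. ∎

These fragments also reproduce the modal consequences of any action model, up to a given depth and over finitely many atoms.

**Corollary 6.10.** Let $\mathfrak B$ be identifying, $\mathsf X$ an $\mathcal S5$ action model, $P$ a finite set of atoms and $n\in\mathbb N$. There is $\alpha\in\mathcal F(\mathfrak B,2)$ such that $\langle\alpha\rangle\psi\leftrightarrow\langle\mathsf X\rangle\psi$ is valid in $\mathcal S5$ for every $\psi$ over $P$ of modal depth at most $n$.

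*Proof.* Let $\delta$ range over formulae describing the finitely many complete types of depth $n$ over $P$, and let $\alpha_\delta\in\mathcal F(\mathfrak B,2)$ synthesise $\delta$. Put $\alpha=\bigsqcup_\delta(?\langle\mathsf X\rangle\delta;\alpha_\delta)$. Since $\langle\mathsf X\rangle\delta$ implies $\exists\delta$, both sides are equivalent to the disjunction of the formulae $\langle\mathsf X\rangle\delta$ for which $\delta$ implies $\psi$. ∎

Proposition 6.7 applies beyond the action formula language. An *action type* is a finite $\mathcal S5$ frame with one designated point. Its *instances* are obtained by assigning arbitrary formulae as preconditions.

**Corollary 6.11.** For a set $\Sigma$ of action types, the following are equivalent in $\mathcal S5$.

1. For every formula $\phi$ and every $M_s\models\exists\phi$, some finite sequence of instances of types in $\Sigma$ is executable at $M_s$ and makes $\phi$ true.
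2. For all distinct agents $x,y$, some type in $\Sigma$, with designated point $\mathsf e$, satisfies $[\mathsf e]_y\not\subseteq[\mathsf e]_x$.

*Proof.* Suppose that (2) fails for $x,y$. The inclusion $[w]_y\subseteq[w]_x$ holds at the current state of $I_s$ and survives every step. So $\gamma_x$ is never achieved.

Suppose that (2) holds. Given $x,y$, choose such a type and a point $\mathsf e'\in[\mathsf e]_y\setminus[\mathsf e]_x$. Putting $\theta$ on $[\mathsf e]_x$ and $\top$ elsewhere gives $\mathsf D_{x,y}(\theta)$. Putting $\theta$ on $[\mathsf e']_x$ and $\top$ elsewhere gives $\mathsf H_{x,y}(\theta)$, with $\mathsf e_0=\mathsf e_1=\mathsf e$ and $\mathsf e_2=\mathsf e'$. Apply Lemma 6.5 and Proposition 6.7. ∎

For example, an *unreliable message* $\theta$ to $x$ has two points, which only $x$ distinguishes. One has precondition $\theta$ (the message is delivered), the other has precondition $\top$ (it is lost), and either may be designated. These actions form a repertoire. So in $\mathcal S5$ every achievable modal goal is achieved by a sequence of unreliable messages to individual agents, with a suitable choice of which are delivered.

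## 7 Related work

The language and its semantics are due to French, Hales and Tay [4], who adapted the learning operator from van Ditmarsch's knowledge actions [11]. Our notion of adequacy is their synthesis property, which originates with Hales [5]. Van Ditmarsch, van der Hoek, Kooi and Kuijer [12] prove the corresponding result for arrow update models. These results place no restriction on whom an action addresses or how deeply it is structured. We know of no earlier classification by groups or by nesting of learning operators.

Our $\mathcal S5$ argument does not use the $\mathcal S5$ constructions of [4]. The formulae displayed for that case in the arXiv version combine tests and formulae $L_a(?\top,\alpha)$ by choice and sequential execution. In such a combination every class of a designated point contains a point with a valid precondition, so executing it on $I_s$ cannot make $\Box_ap$ true. Proposition 6.8 therefore also supplies a proof of the synthesis property stated there. Lemma 6.5 is a standard selective unravelling. It recovers the modal definability of $\exists\phi$ in $\mathcal S5$, which is due to Hales, French and Davies [6].

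Ardeshir and Ramezanian [1] describe all finite $\mathcal K45$ action models by learning programs with recursion, and study a hierarchy based on dependent uses of recursion. Their learning operator has a different semantics, and their hierarchy concerns the description of action models rather than the achievement of goals.

Parikh and Krasucki [8] study which levels of knowledge of a single fact can be realised by communication. Our goals are arbitrary modal formulae, and our initial models are arbitrary. The chains of messages in Lemma 6.6 and Stage 1 follow the pattern of coordinated attack [7] and the electronic mail game [10]. The restriction to supported preconditions is what lets these chains maintain ignorance while they build knowledge.

Encoding an agent's information by privately observed bits is the idea behind the knowledge transformers of van Benthem, van Eijck, Gattinger and Su [3]. They use fresh atoms for this purpose, whereas our keys have to be created by the permitted actions and then discarded. The counting in Corollary 6.9 is the familiar bound for separating systems [9].

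We have made no attempt to keep the synthesised formulae small. It remains open how much their size must grow when the groups or the nesting are restricted.
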